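# How Many Observations Must Ranking-Based Variable Selection Leave Out?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ranking-based variable selection (RBVS) decides where to cut a variable ranking by recomputing it on subsamples of size $m$ from $n$ i.i.d. observations. Its consistency theorem requires $m$ to be polynomially smaller than $n$. We determine how far this can be improved by any procedure that sees only the rankings of $B$ such subsamples. Let $n/2\le m<n$ and $d=n-m$. Suppose that a small set of important variables is ranked first with probability at least $1-\delta$, and that the others are jointly exchangeable within groups of size at least $M$, where $\log M\le n/(\log n)^2$. For $B\ge\lceil n/d\rceil^6$, the minimax error probability lies between $ce^{-C\Gamma}$ and $B\delta+Ce^{-c\Gamma}$, where
$$\Gamma=\min\Big\{\log M,\ \frac{d\log M}{n}+\sqrt{\frac{d\log M}{n}\min(\log B,d)}\Big\}.$$
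The lower bound holds for every $B\ge2$, even for adaptively chosen subsamples. If $M\to\infty$ and $\delta\le e^{-\sqrt n}$, consistent selection with some budget $B$ is therefore possible exactly when $d/\sqrt{n/\log M}\to\infty$. The upper bound rests on an expansion inequality for small sets in arbitrary product spaces.

**Key words and phrases:** Isoperimetry, minimax lower bound, stability selection, subsampling, variable screening.

## 1. Introduction

Let $\mathbf Z_i=(Y_i,X_{i1},\dots,X_{ip})$, for $i=1,\dots,n$, be i.i.d. observations of a response and many covariates. Under suitable conditions, screening methods rank the important covariates ahead of the rest with high probability (Fan and Lv (2008)). A ranking does not say where the important covariates end, and finding that place may require additional data. Our aim is to determine how much.

The RBVS method of Baranowski, Chen and Fryzlewicz (2020), hereafter BCF, recomputes the ranking on subsamples of size $m$ and looks for a set that keeps returning to the top. Their Theorem 1 gives consistency when the ranking is reliable with $m$ observations and the unimportant covariates are exchangeable within large groups. Among its further conditions is $m\asymp n^{b_2}$ with $b_2<1$. The theorem thus uses polynomially more observations to cut a ranking than to produce it. It does not cover the recommended choice $m=\lfloor n/2\rfloor$.

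Larger subsamples are attractive because the ranking then needs less signal. However, they overlap more, so a noise variable can lead in all of them. We quantify this conflict for $m\ge n/2$ and for all procedures based on subsample rankings. Write $d=n-m$, let $M\to\infty$ be the minimum size of the exchangeable groups, and assume $\log M\le n/(\log n)^2$. Suppose that $B\ge\lceil n/d\rceil^6$ rankings are computed, each failing with probability $o(1/B)$. We show that uniformly consistent selection is possible if and only if
$$\frac{d\,\log M\,\min(\log B,d)}{n}\to\infty. \tag{1.1}$$
We also find the order of the error exponent, apart from the contribution of ranking failures.

Condition (1.1) says that computation can replace observations, up to a limit. With a large polynomial budget, the threshold for $d$ is $n/(\log M\log n)$. Larger budgets lower it to $\sqrt{n/\log M}$, and no budget lowers it further. For non-adaptive procedures, ordinary marginal screening with bounded data is already a hardest case.

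Section 2 contains the framework, the results and their relation to earlier work. Proofs are in the Appendix.

### 1.1. Motivating examples

**Example 1** (marginal screening). Let $Y,X_1,\dots,X_p$ be independent random signs, and rank by $|\sum_iX_{ij}Y_i|$. Heuristically, the leader is ahead of the runner-up by about $\sqrt{n/\log p}$. Deleting $d$ random observations moves a sum by about $\sqrt d$. The largest of $B$ such moves is about $\sqrt{d\log B}$, but it cannot exceed $d$. A spurious leader should therefore survive unless (1.1) holds. Theorem 1 makes this rigorous.

**Example 2** (one influential observation). Let $Y$ be uniform on $[0,1]$, and let $(X_1,\dots,X_p)$ be the indicator vector of an independent uniform label. Put $\hat\omega_j=X_{i^*j}/m$, where $i^*$ has the largest response in the subsample, and break ties at random. No covariate is important. The scores are exchangeable and are at most $1/m$, so they meet the concentration condition (A1) of BCF.

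Let $\hat\pi_k$ be the relative frequency of the most common top-$k$ set, with $\hat\pi_0=1$. RBVS picks the size $k<k_{\max}$ that minimizes $\hat\pi_{k+1}^\tau/\hat\pi_k$. Take $m=n/2$, $k_{\max}\ge2$, and a fixed number $B_0$ of random splits. The largest response lies in one half of each split, so $\hat\pi_1\ge1/2$. The second place is filled at random, so $\hat\pi_2=1/(2B_0)$ with probability tending to one as $p\to\infty$. If $B_0^\tau>2$, then on this event
$$\hat\pi_2^\tau/\hat\pi_1\le2(2B_0)^{-\tau}<2^{-\tau}\le\hat\pi_1^\tau/\hat\pi_0 .$$
Hence RBVS with its default values $B_0=50$ and $\tau=1/2$ selects a noise variable with probability tending to one.

The second example shows that the ratio rule needs to be changed for large subsamples. It also shows that a general ranking need not behave like a sum, so an upper bound cannot rely on the reasoning of Example 1.

## 2. Methodology and Its Limits

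### 2.1. Notation

Throughout, $n/2\le m<n$, $B\ge2$, $p>M\ge4$ and $1\le k_{\max}\le\sqrt M$ are integers. Here $B$ counts subsamples, whereas in BCF it counts partitions. Set
$$d=n-m,\quad \varepsilon=d/n,\quad K=\lceil n/d\rceil,\quad h=\min(\log B,d).$$
For $L>0$, define
$$\Gamma(L)=\min\{L,\ \varepsilon L+\sqrt{\varepsilon Lh}\},$$
and write $\Gamma=\Gamma(\log M)$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. We have not tried to optimize them.

A ranking method is a possibly randomized map from $m$ observations to an ordering of $\{1,\dots,p\}$. For a set $\mathcal A$, let $\pi(\mathcal A)$ be the probability that $\mathcal A$ fills the first $|\mathcal A|$ places when the method is applied to $m$ i.i.d. observations.

### 2.2. Definition of the model class and the minimax risk

**Definition 1.** For $0\le\delta<1/2$, the class $\mathcal C_\delta$ consists of all triples of a data distribution, a ranking method and a set $\mathcal S$ that satisfy the following conditions.

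(B1) $|\mathcal S|\le k_{\max}$ and $\pi(\mathcal S)\ge1-\delta$.

(B2) The complement of $\mathcal S$ can be partitioned into groups of size at least $M$, such that the law of the ranking is unchanged by relabeling covariates within groups.

These conditions express the two properties used in the proof of BCF's theorem. Condition (B2) is a joint version of the following condition, taken from their (A4), which we also treat.

(B2′) The ranking sorts scores $\hat\omega_j$, with ties broken uniformly at random. Each $j\notin\mathcal S$ belongs to a set of at least $M$ indices outside $\mathcal S$ whose scores are exchangeable.

**Definition 2.** A *subsampling procedure with budget $B$* requests $B$ subsamples, each consisting of $m$ distinct indices. It receives their rankings, each computed with fresh randomness, and returns a set $\hat{\mathcal S}$. It may be randomized, and each request may depend on earlier rankings. It is *non-adaptive* if the requests do not depend on the rankings. The minimax risk is
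$$\mathcal R_\delta=\inf_{\hat{\mathcal S}}\ \sup_{\mathcal C_\delta}\ \mathbb P(\hat{\mathcal S}\ne\mathcal S).$$

This definition includes RBVS with any rule for choosing the size. It also includes stability selection applied to a fixed number of top-ranked variables.

### 2.3. The unanimity algorithm and its computational cost

**Algorithm 1.**

*Step 1.* Cover $\{1,\dots,n\}$ by $K$ sets of size $d$, and let $I_1,\dots,I_K$ be their complements. Draw $I_{K+1},\dots,I_B$ independently and uniformly among the $m$-element subsets.

*Step 2.* Compute the ranking on each subsample, presenting its observations in random order.

*Step 3.* Find the largest $k\in\{0,\dots,k_{\max}\}$ for which all $B$ rankings have the same top-$k$ set, and return that set.

The algorithm requires $B\ge K$. Beyond the $B$ rankings, it takes $O(p+B(n+k_{\max}))$ operations. Its analysis reduces to the following bound, which applies to any statistic with finitely many values.

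**Proposition 1.** *Let $f$ be a possibly randomized function of $m$ i.i.d. observations. Suppose that it takes finitely many values, each with probability at most $e^{-L}$. Let $\rho$ be the probability that $f$ takes the same value on all $B$ subsamples of Algorithm 1. Then $\rho\le e^{-\varepsilon L}$. If $h\ge6\log K$, then also*
$$\rho\le Ce^{-c\Gamma(L)}.$$

The first bound is a direct application of Finner's (1992) inequality. The second supplies the square-root term, which can diverge while $\varepsilon L$ tends to zero.

### 2.4. Theoretical results

We assume that
$$\log M\le n/(\log n)^2. \tag{2.1}$$

**Theorem 1.** *Suppose that (2.1) holds.*

(a) *For every $B\ge2$ and every $\delta$, we have $\mathcal R_\delta\ge\mathcal R_0\ge ce^{-C\Gamma}$.*

(b) *There is an absolute constant $c_0\in(0,1)$ with the following property. If $\log M\ge1/c_0$ and $\Gamma\le c_0\log M$, then every non-adaptive procedure has error at least $ce^{-C\Gamma}$ on a member of $\mathcal C_0$ with data bounded by $2$ and scores $\hat\omega_j=|m^{-1}\sum_iX_{ij}Y_i|$.*

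(c) *$\mathcal R_0\ge(1-Bd/n)/2$.*

**Theorem 2.** *Suppose that (2.1) holds and $B\ge K^6$. Then Algorithm 1 satisfies*
$$\sup_{\mathcal C_\delta}\mathbb P(\hat{\mathcal S}\ne\mathcal S)\le B\delta+Ce^{-c\Gamma}.$$
*If (B2) is replaced by (B2′), the bound is $B\delta+Ck_{\max}e^{-c\Gamma}$.*

**Corollary 1.** *Let $n\to\infty$ and $M\to\infty$, subject to (2.1).*

(a) *If $B\ge K^6$ and $B\delta\to0$, then $\mathcal R_\delta\to0$ if and only if (1.1) holds.*

(b) *If $\delta\le e^{-\sqrt n}$, then $\mathcal R_\delta\to0$ for some sequence of budgets if and only if $d/\sqrt{n/\log M}\to\infty$.*

We make three remarks. First, consider BCF's concentration, dimension and gap conditions (A1), (A2) and (A5), now at a subsample size $m\ge n/2$. Their union bound gives $\delta=O(pe^{-m^\gamma})$, where $\log p=O(n^{b_1})$ and $b_1<\gamma$. Suppose also that $b_1<1$, that (B2′) holds with $M\to\infty$, and that $k_{\max}\ge|\mathcal S|$ is fixed. Then Algorithm 1 with $B=n^6$ is consistent whenever $d\gg n/(\log M\log n)$. If $\gamma>1/2$, a larger budget reaches $d\gg\sqrt{n/\log M}$.

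Second, some lower restriction on $B$ is unavoidable, by Theorem 1(c). In the range $K\le B<K^6$, our bounds do not match. There, for $M\to\infty$ and $B\delta\to0$, the first bound of Proposition 1 makes $K=o(\log M)$ sufficient. Theorem 1 only makes $K/\log K=o(\log M)$ necessary. We also do not claim that the term $B\delta$ is optimal.

Third, the lower bound concerns procedures that use only the rankings of size-$m$ subsamples. A procedure that knows the model and inspects the data can do better in particular cases.

### 2.5. Relations to existing work

#### 2.5.1. Stability selection and data deletion

The error bounds of Meinshausen and Bühlmann (2010) and Shah and Samworth (2013) exploit the independence of disjoint half-samples. Beinrucker, Dogan and Blanchard (2016) extend this to smaller disjoint subsamples. Sun and Melikechi (2026) study the reproducibility of bagged selection across independent data sets, with guarantees that are informative when $m/n$ is small. Our threshold lies in the regime $m/n\to1$.

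Kim and Barber (2023) prove black-box lower bounds for the different task of testing algorithmic stability. The need to delete many observations when a statistic is not smooth is familiar from the jackknife (Shao and Wu (1989)). Broderick, Giordano and Meager (2020) ask whether a conclusion survives the deletion of a small part of the data. Proposition 1 bounds, without a model, the chance that a spurious discrete conclusion survives such a check.

#### 2.5.2. Agreement from correlated sources

The closest mathematical results concern $B$ players who see $\varepsilon$-noisy copies of a random string and must agree on one of $M$ equally likely outputs. For two players, the optimal exponent has order $\varepsilon\log M$ (Bogdanov and Mossel (2011); Chan, Mossel and Neeman (2014)). Our Example 1 resembles the Hamming-ball construction in the first of these papers. For fixed $M$ and $\varepsilon$, the agreement probability decays polynomially in $B$ (Mossel et al. (2006); Mossel, Oleszkiewicz and Sen (2013)). For bits and small $\varepsilon$, that exponent has order $\varepsilon\log B$.

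The threshold (1.1) is governed instead by $\sqrt{\varepsilon\log M\log B}$ when $\log B\le d$. This quantity can diverge while both earlier exponents tend to zero. We obtain it from Lemma 3, whose Gaussian analogue follows from Gaussian isoperimetry (Borell (1975)). Its proof adapts the semigroup route from the modified log-Sobolev inequality to reverse hypercontractivity used by Mossel, Oleszkiewicz and Sen (2013). The added ingredient is a cutoff that exploits the smallness of a set in an arbitrary product space.

## A. Proofs

### A.1. Auxiliary lemmas and proof of Proposition 1

#### A.1.1. Auxiliary lemmas

Let $\mu$ be the law of $\mathbf Z=(\mathbf Z_1,\dots,\mathbf Z_n)$. Let $T_t$ be the Markov operator that resamples each coordinate independently with probability $1-e^{-t}$. These operators form a self-adjoint semigroup on $L^2(\mu)$. Its Dirichlet form is
$$\mathcal E(f,g)=\frac12\sum_{i=1}^n\mathbb E\big[(f(\mathbf Z)-f(\mathbf Z^{(i)}))(g(\mathbf Z)-g(\mathbf Z^{(i)}))\big],$$
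where $\mathbf Z^{(i)}$ has its $i$th coordinate resampled. Write $\operatorname{Ent}(H)=\mathbb E[H\log H]-\mathbb E H\log\mathbb EH$. We use two known results.

**Lemma 1** (Finner (1992)). *Suppose that $g_b\ge0$ depends only on the coordinates in $I_b$, and that each index belongs to at most $r$ of the sets $I_b$. Then $\mathbb E\prod_bg_b\le\prod_b(\mathbb Eg_b^r)^{1/r}$.*

**Lemma 2** (modified log-Sobolev inequality). *If $H$ is bounded above and bounded away from zero, then $\operatorname{Ent}(H)\le\mathcal E(H,\log H)$.*

Lemma 2 is Jensen's inequality in one coordinate, followed by the subadditivity of entropy (Boucheron, Lugosi and Massart (2013, Ch. 4)). The next lemma is the main step.

**Lemma 3.** *Let $\mu(G)=e^{-\ell}$, with $\ell\ge6$. For all $t,a>0$,*
$$\mathbb E\min\{1,\ell^2e^aT_t\mathbf 1_G\}\ \ge\ \frac{\mu(G)}5\exp\Big(\min\Big\{\frac\ell2,\frac a4,\frac{\sqrt{t\ell a}}{46}\Big\}\Big).$$

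*Proof.* Put $\beta=\min\{1/4,\sqrt{t\ell/a}/46\}$ and $\kappa=e^{-a}\ell^{-2}$. For $0\le s\le t$, define
$$r_s=T_s\mathbf 1_G,\qquad u_s=e^ar_s+\ell^{-2},$$
$$Q(s)=\mathbb E\min\{1,r_s/\kappa\},\qquad \Phi(s)=\mathbb E\big[u_s^\beta-\ell^{-2\beta}\big].$$
By Jensen's inequality, $Q$ and $\Phi$ are nondecreasing. Also, $Q(0)=\mu(G)$ and $\Phi(0)\ge\mu(G)(e^{\beta a}-1)$. Since $\max\{1,(z-1)/4\}\ge z/5$, it suffices to show that $Q(t)\ge\min\{e^{-\ell/2},\Phi(0)/4\}$. Suppose not. Then
$$Q(s)<e^{-\ell/2}\quad\text{and}\quad Q(s)<\Phi(0)/4\le\Phi(s)/4,\qquad 0\le s\le t. \tag{A.1}$$

*Step 1: the derivative of $\Phi$ controls an entropy.* Define
$$y(x)=\begin{cases}\beta\exp(1-e^{-x/2}),&x\le0,\\ \beta+e^{\beta x/2}-1,&x\ge0,\end{cases}\qquad H_s=y(\log u_s)^2 .$$
We claim that
$$\operatorname{Ent}(H_s)\le128\,\beta\,\Phi'(s). \tag{A.2}$$
The function $u_s$ is a polynomial in $e^{-s}$ with bounded coefficients and is bounded away from zero. We may therefore differentiate to get $\Phi'(s)=\beta\,\mathcal E(u_s,-u_s^{\beta-1})$. We compare this Dirichlet form with that in Lemma 2, one pair of points at a time.

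Suppose that $u_s$ takes the values $e^x$ and $e^{x-\Delta}$ at the two points, where $\Delta\ge0$. The integrand of $\mathcal E(u_s,-u_s^{\beta-1})$ is
$$e^{\beta x}(1-e^{-\Delta})(e^{(1-\beta)\Delta}-1)\ \ge\ \frac1{64}e^{\beta x}\Delta^2e^{\Delta/2}. \tag{A.3}$$
To see the inequality, use $1-\beta\ge3/4$, $1-e^{-z}\ge z/(1+z)$ and $e^{\Delta/4}\ge(1+\Delta/8)^2$. The ratio of the left side to $e^{\beta x}\Delta^2e^{\Delta/2}$ is then at least
$$\frac34\cdot\frac{1+\Delta/8}{1+\Delta}\cdot\frac{1+\Delta/8}{1+3\Delta/4}\ge\frac34\cdot\frac18\cdot\frac16 .$$

Now let $W=\max\{1,e^{-x/2}\}$. The derivative $y'(x)$ equals $(\beta/2)We^{1-W}$ for $x\le0$, and $(\beta/2)e^{\beta x/2}$ for $x\ge0$. It is continuous and increasing, and $y'(x)/y(x)\le W/2$ everywhere. With $y_1=y(x)$ and $y_0=y(x-\Delta)$, it follows that
$$y_1-y_0\le y'(x)\Delta,\qquad 1+\log(y_1/y_0)\le1+W(e^{\Delta/2}-1)\le We^{\Delta/2}.$$
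Using $y_0\log(y_1/y_0)\le y_1-y_0$, we bound the integrand of $\mathcal E(H_s,\log H_s)$ by
$$(y_1^2-y_0^2)\log\frac{y_1^2}{y_0^2}\le4(y_1-y_0)^2\Big(1+\log\frac{y_1}{y_0}\Big)\le4y'(x)^2W\Delta^2e^{\Delta/2}.$$
Moreover, $4y'(x)^2W\le2\beta^2e^{\beta x}$. This is immediate for $x\ge0$. For $x\le0$, it follows from $W^{7/2}e^{2-2W}\le2$ and $e^{\beta x}\ge W^{-1/2}$. Comparison with (A.3) gives
$$\mathcal E(H_s,\log H_s)\le128\beta^2\,\mathcal E(u_s,-u_s^{\beta-1}),$$
and Lemma 2 yields (A.2).

*Step 2: the entropy is large.* Let $E=\{r_s>\kappa\}$, so that $\mu(E)\le Q(s)<e^{-\ell/2}$. We have $u_s^\beta\le2H_s+2$ everywhere. This is trivial when $u_s\le1$, and otherwise follows from $(z-1)^2\ge z^2/2-1$. In addition,
$$u_s^\beta-\ell^{-2\beta}=\ell^{-2\beta}\{(1+r_s/\kappa)^\beta-1\}\le r_s/\kappa. \tag{A.4}$$
Using the first bound on $E$ and (A.4) off $E$ gives $\Phi(s)\le2\mathbb E[H_s\mathbf 1_E]+2Q(s)$. By (A.1),
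$$\mathbb E[H_s\mathbf 1_E]\ge\Phi(s)/4 .$$
Off $E$, we have $u_s\le2/\ell^2$, and so
$$H_s\le\beta^2e^{2-\sqrt2\ell}\le e^{-\ell}=Q(0)<\Phi(s)/4.$$
Hence $\mathbb EH_s\le2\mathbb E[H_s\mathbf 1_E]$. Apply the variational inequality $\operatorname{Ent}(H)\ge\mathbb E[Hg]-\mathbb EH\log\mathbb Ee^g$ with $g=(\ell/2)\mathbf 1_E$. Since $\mathbb Ee^g\le2$ and $\ell\ge6$,
$$\operatorname{Ent}(H_s)\ge(\ell/2-2\log2)\,\mathbb E[H_s\mathbf 1_E]\ge\ell\,\Phi(s)/16. \tag{A.5}$$

*Step 3: contradiction.* By (A.2), (A.5) and the choice of $\beta$,
$$\Phi(t)\ge\Phi(0)\exp\{t\ell/(2048\beta)\}\ge e^{\beta a}\Phi(0).$$
On the other hand, $u_t^\beta\le2e^{\beta a}$. Together with (A.4) and (A.1), this gives $\Phi(t)\le2e^{\beta a}Q(t)<e^{\beta a}\Phi(0)/2$, a contradiction. ∎

#### A.1.2. Proof of Proposition 1

For a value $\mathcal A$ of $f$, let $g_{\mathcal A}(\mathbf Z_I)$ be the probability that $f=\mathcal A$ given the subsample $\mathbf Z_I$, presented in random order. Put $\theta=e^{-L}$. Each index lies in at most $K-1$ of $I_1,\dots,I_K$, and $0\le g_{\mathcal A}\le1$. Lemma 1 therefore gives
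$$\rho\le\sum_{\mathcal A}(\mathbb Eg_{\mathcal A})^{K/(K-1)}\le\theta^{1/(K-1)}\le e^{-\varepsilon L}.$$

If $\varepsilon L\ge h$, then $\Gamma(L)\le2\varepsilon L$, and the second assertion follows. Assume now that $\varepsilon L<h$. Then
$$\Gamma(L)\le\min\{L,\ 2\sqrt{\varepsilon Lh},\ 2h\}. \tag{A.6}$$
By enlarging $C$, we may assume that $L$ and $h$ exceed any fixed constant. Since $L<Kh$ and $h\ge6\log K$, we then have $\log L\le h/6+\log h\le h/5$. Set
$$\eta=\tfrac12e^{-0.9h},\qquad a=h/20,\qquad t=\varepsilon/15 .$$

*Reduction to stable samples.* Let $\bar g_{\mathcal A}(\mathbf Z)$ be the average of $g_{\mathcal A}(\mathbf Z_I)$ over all $m$-element sets $I$. The sets $G_{\mathcal A}=\{\bar g_{\mathcal A}\ge1-\eta\}$ are disjoint, and each has measure at most $2\theta$ by Markov's inequality. Let $G$ be their union. Given $\mathbf Z\notin G$, the $B-K$ random subsamples agree with probability
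$$\sum_{\mathcal A}\bar g_{\mathcal A}^{\,B-K}\le(1-\eta)^{B-K-1}\le\exp(-e^{0.1h}/4)\le e^{-h}.$$
Here we used $B-K-1\ge e^h/2$, which holds for large $h$. Thus $\rho\le\mu(G)+e^{-h}$.

Next we merge small sets, in the spirit of BCF's Lemma 2. Greedy merging of the $G_{\mathcal A}$ produces disjoint unions $\mathcal G_1,\dots,\mathcal G_N$, each of measure in $[\theta,3\theta)$, and a remainder of measure less than $\theta$. We allow $N=0$.

*Different stable sets are rarely adjacent.* Obtain $\mathbf Z'$ from $\mathbf Z$ by resampling a random set $J$ of coordinates, as in $T_{2t}$. Then
$$\mathbb P(|J|>d)\le\binom nd(2t)^d\le(2e/15)^d\le e^{-d}.$$
Condition on $|J|\le d$, and draw $I$ uniformly among the $m$-element subsets of the complement of $J$. By symmetry, $I$ is uniform among all $m$-element sets. It is independent of $\mathbf Z$, and it is also independent of $\mathbf Z'$.

Evaluate $f$ once on $\mathbf Z_I=\mathbf Z'_I$. The probability that $\mathbf Z$ lies in some $G_{\mathcal A}$ while this value differs from $\mathcal A$ is at most $\eta$. The same holds for $\mathbf Z'$. One of these two events must occur if $\mathbf Z$ and $\mathbf Z'$ lie in different sets $G_{\mathcal A}$. Consequently,
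$$\sum_{i\ne j}\mathbb E\big[T_t\mathbf 1_{\mathcal G_i}\,T_t\mathbf 1_{\mathcal G_j}\big]=\sum_{i\ne j}\mathbb P(\mathbf Z\in\mathcal G_i,\mathbf Z'\in\mathcal G_j)\le2\eta+e^{-d}. \tag{A.7}$$

*Packing.* Let $\psi_i=\min\{1,L^2e^aT_t\mathbf 1_{\mathcal G_i}\}$ and $\Psi=\sum_i\psi_i$. Since $L^4e^{2a}\le e^{0.9h}$ and $d\ge h$, (A.7) gives $\sum_{i\ne j}\mathbb E\psi_i\psi_j\le2$. Hence
$$(\mathbb E\Psi)^2\le\mathbb E\Psi^2\le\mathbb E\Psi+2,$$
and so $\mathbb E\Psi\le2$.

Each $\mathcal G_i$ has measure $e^{-\ell_i}$ with $\max\{6,L/2\}\le\ell_i\le L$. Lemma 3 and (A.6) give $\mathbb E\psi_i\ge\mu(\mathcal G_i)e^{c\Gamma(L)}/5$. Therefore $\sum_i\mu(\mathcal G_i)\le10e^{-c\Gamma(L)}$, and
$$\rho\le10e^{-c\Gamma(L)}+e^{-L}+e^{-h}.$$
By (A.6), this proves the proposition. ∎

### A.2. Auxiliary lemmas and proof of Theorem 1

#### A.2.1. Auxiliary lemmas

In this section, $L=\log M$. Let $\sigma_1,\dots,\sigma_n$ be independent random signs. Put $U=\sum_i\sigma_i$ and $F(x)=\mathbb P(|U|\ge x)$.

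**Lemma 4.** *Let $\sqrt n\le x_*\le n/8$ and $\lambda=16x_*/n$. For all real $x'\le x\le x_*$,*
$$F(x')\le e^{\lambda(x-x')+4}F(x).$$

*Proof.* Write $b(z)=\mathbb P(U=z)$, and put $N=\lfloor n/(8x_*)\rfloor\ge n/(16x_*)$. At nonnegative support points,
$$\frac{b(z+2)}{b(z)}=\frac{n-z}{n+z+2}\ge1-\frac{2z+2}n.$$
For a support point $z\in[0,x_*]$ and $1\le i\le N$, it follows that
$$b(z+2i)/b(z)\ge1-N(2x_*+4N)/n\ge1/2.$$
Thus $F(z+2)\ge Nb(z)\ge(N/2)\mathbb P(|U|=z)$, which gives
$$F(z)\le(1+2/N)F(z+2)\le e^{2\lambda}F(z+2).$$
The interval $[x',x)$ contains at most $(x-x')/2+1$ support points of $|U|$, and $\lambda\le2$. Multiplying these bounds proves the claim. ∎

**Lemma 5.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Suppose that (2.1) holds, $L\ge1/c_0$, $\Gamma\le c_0L$ and $M<q\le2M$. Then there is $v>0$ such that, for any $m$-element sets $I_1,\dots,I_B$, the sums $U_b=\sum_{i\in I_b}\sigma_i$ satisfy*
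$$\mathbb P\big(\max_b|U_b|\ge v\big)\le\frac1{2q},\qquad\mathbb P\big(\min_b|U_b|\ge v\big)\ge\frac{ce^{-C\Gamma}}q .$$

*Proof.* Since $c_0<1$, we have $\Gamma=\varepsilon L+\sqrt{\varepsilon Lh}$. Put $x_*=4\sqrt{nL}$, so that $\lambda=64\sqrt{L/n}$. For small $c_0$, condition (2.1) forces $n$ to be large and $x_*\le n/8$. Thus Lemma 4 applies. Define
$$V=\max_b|U_b-(m/n)U|,\qquad w=\min\{\sqrt{2d\log(4B)},\,2d\}\le3\sqrt{dh}.$$
Always $V\le2d$. Given $U$, each deleted sum $U-U_b$ is a sum of $d$ signs sampled without replacement, with mean $\varepsilon U$. Hoeffding's (1963) inequality bounds the probability of a deviation larger than $z$ by $2e^{-z^2/(2d)}$. A union bound now gives
$$\mathbb P(V>w+z\mid U)\le\tfrac12e^{-z^2/(2d)},\qquad z\ge0. \tag{A.8}$$

Let $V^*\ge w$ be independent of $U$, with equality in (A.8). Then
$$\mathbb Ee^{2\lambda V^*}\le e^{2\lambda w}\big(1+\lambda\sqrt{2\pi d}\,e^{2\lambda^2d}\big)\le2e^{2\lambda w+4\lambda^2d}.$$
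Set $\Lambda=2e^{4+2\lambda w+4\lambda^2d}$. Since $\lambda w\le192\sqrt{\varepsilon Lh}$ and $\lambda^2d=4096\,\varepsilon L$, we have $\Lambda\le Ce^{C\Gamma}$, with $C$ not depending on $c_0$.

Let $x_0\ge1$ be the least integer with $F(x_0)\le1/(2q\Lambda)$, and put $v=(m/n)x_0$. For small $c_0$, Hoeffding's inequality gives
$$F(x_*/2)\le2e^{-2L}\le1/(2q\Lambda),$$
so $x_0\le x_*/2+1$. Also, $2w\le6c_0\sqrt{nL}$, and hence $x_0+2w\le x_*$.

If $\max_b|U_b|\ge v$, then $|U|\ge x_0-2V$, because $m\ge n/2$. By (A.8) and Lemma 4, this event has probability at most
$$\mathbb EF(x_0-2V^*)\le\Lambda F(x_0)\le1/(2q).$$
Conversely, $|U|\ge x_0+2w$ and $V\le w$ together imply $\min_b|U_b|\ge v$. By the same two results, this has probability at least
$$\tfrac12F(x_0+2w)\ge\tfrac12e^{-2\lambda w-6}F(x_0-1)\ge\frac{e^{-2\lambda w-6}}{4q\Lambda}\ge\frac{ce^{-C\Gamma}}q .\qquad∎$$

#### A.2.2. Proof of Theorem 1

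Put $q=p$ if $p\le2M$, and $q=M+1$ otherwise. Then $M<q\le2M$, and $\{q+1,\dots,p\}$ is either empty or has at least $M$ elements. Fix a procedure. In each construction below, $R$ denotes its largest error probability over the models of that construction.

*Marginal screening.* Suppose that $L\ge1/c_0$ and $\Gamma\le c_0L$. Under $P_0$, let $Y,X_1,\dots,X_q$ be independent random signs, and let the other covariates be zero. For $1\le j\le q$, obtain $P_j$ by replacing $X_j$ with $2Y$. Write $\hat c_l=|m^{-1}\sum_iX_{il}Y_i|$.

For part (b), use the scores $\hat\omega_l=\hat c_l$. For the possibly adaptive procedure of part (a), use
$$\hat\omega_l=\big(\hat c_l-\max_{l'\ne l}\hat c_{l'}\big)_+,$$
which reveal only the strict leader. Ties are broken by independent uniform variables. In both cases the models belong to $\mathcal C_0$, with $\mathcal S=\emptyset$ under $P_0$ and $\mathcal S=\{j\}$ under $P_j$.

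Couple all the models by using the same independent signs $\sigma_{il}=X_{il}Y_i$ from $P_0$, and the same auxiliary randomness $\xi$. Here $\xi$ contains the randomness of the procedure and all the tie-breaking variables. Let $I^j_1,\dots,I^j_B$ and $\hat{\mathcal S}^j$ be the requests and the output under $P_j$.

These requests are functions of $\xi$ alone. For a non-adaptive procedure, this holds by definition. With the second choice of scores, it holds because each ranking under $P_j$ puts $j$ first and orders the rest by the tie-breaking variables. Take $v$ from Lemma 5, and define
$$E_j=\Big\{\min_b\Big|\sum_{i\in I_b^j}\sigma_{ij}\Big|\ge v\Big\},\qquad D_j=\Big\{\max_{l\le q,\,l\ne j}\ \max_b\Big|\sum_{i\in I_b^j}\sigma_{il}\Big|<v\Big\}.$$
Lemma 5 gives $\mathbb P(D_j)\ge1/2$ and $\mathbb P(E_j\mid\xi)\ge\alpha:=ce^{-C\Gamma}/q$.

On $E_j\cap D_j$, induction on $b$ shows that the runs under $P_0$ and $P_j$ make the same requests and receive the same rankings. Given $\xi$, the event $E_j$ depends only on column $j$ of the signs, whereas $D_j$ and $\hat{\mathcal S}^j$ do not depend on that column. Therefore
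$$P_0(\hat{\mathcal S}=\{j\})\ge\alpha\,\mathbb P\big(D_j\cap\{\hat{\mathcal S}^j=\{j\}\}\big)\ge\alpha(1/2-R).$$
These $q$ outputs are distinct errors under $P_0$. Summing gives $R\ge q\alpha(1/2-R)$, and so $R\ge\min\{1,q\alpha\}/4$. This proves (b), and proves (a) in the present range.

*The remaining range.* Let $Y\in\{0,1\}$. Put covariate $1$ first if all $m$ responses equal one. Otherwise, put a uniformly chosen member of $\{2,\dots,q\}$ first. Order the other covariates uniformly at random.

If $\mathbb P(Y=1)=q^{-1/m}$, the leader is uniform on $\{1,\dots,q\}$, and the model lies in $\mathcal C_0$ with $\mathcal S=\emptyset$. If $\mathbb P(Y=1)=1$, it lies in $\mathcal C_0$ with $\mathcal S=\{1\}$. Under the first model, all $n$ responses equal one with probability $q^{-n/m}\ge q^{-2}$. On that event, the procedure behaves as under the second model. Hence $R\ge q^{-2}(1-R)$, which gives $R\ge e^{-2L}/8$. This proves (a) when $L<1/c_0$ or $\Gamma>c_0L$.

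*Small budgets.* Part (c) is trivial unless $Bd<n$. Use the ranking of Example 2. Under $P_0$, let the labels be uniform on $\{1,\dots,q\}$, and under $P_j$, let them all equal $j$. These models lie in $\mathcal C_0$, and the requests under $P_j$ depend only on $\xi$.

Under $P_0$, let $i^*$ index the largest of the $n$ responses, and let $j^*$ be its label. The index $i^*$ is uniform and independent of $(j^*,\xi)$. It therefore belongs to every subsample requested under $P_{j^*}$ with conditional probability at least $1-Bd/n$. In that case the two runs coincide. Thus $R\ge(1-Bd/n)(1-R)$, which proves (c). ∎

### A.3. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Let $L=\log M$. If $d<6\log n$, then (2.1) gives $\Gamma\le15$, and the assertion holds for a large enough $C$. We may therefore assume that $d\ge6\log n$, and likewise that $\Gamma\ge1$. Since $K\le n$ and $B\ge K^6$, we have $h\ge6\log K$.

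Outside an event of probability at most $B\delta$, all the rankings have $\mathcal S$ at the top. An error then requires that their top-$k$ sets coincide for some $k=|\mathcal S|+j\le k_{\max}$, with $j\ge1$.

Let $|\mathcal A|=k$, and let $j_1,j_2,\dots$ be the sizes of its nonempty intersections with the groups in (B2). These sizes sum to at least $j$, and each is at most $\sqrt M$. Relabeling within groups therefore produces at least
$$\prod_i\binom M{j_i}\ge\prod_i(M/j_i)^{j_i}\ge M^{j/2}$$
distinct sets with the same probability as $\mathcal A$. Hence $\pi(\mathcal A)\le e^{-jL/2}$.

Apply Proposition 1 to the top-$k$ set. Since $\Gamma(jL/2)\ge\sqrt j\,\Gamma/2$,
$$\mathbb P(\hat{\mathcal S}\ne\mathcal S)\le B\delta+C\sum_{j\ge1}e^{-c\sqrt j\,\Gamma/2}\le B\delta+Ce^{-c\Gamma/4}\sum_{j\ge1}e^{-c\sqrt j/4}.$$
The last series converges, which proves the first assertion.

Under (B2′), a set $\mathcal A$ with $|\mathcal S|<|\mathcal A|\le k_{\max}$ meets some exchangeable set $\mathcal M$ in a nonempty proper subset. If $\mathcal A$ is ranked first, then $\mathcal A\cap\mathcal M$ is ranked first within $\mathcal M$. Thus
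$$\pi(\mathcal A)\le\binom{|\mathcal M|}{|\mathcal A\cap\mathcal M|}^{-1}\le\frac1M.$$
Proposition 1 and a union bound over $k$ give the second assertion. ∎

*Proof of Corollary 1.* Since $L=\log M\to\infty$ and $h\ge\log2$, we have $\Gamma\to\infty$ if and only if $\varepsilon Lh\to\infty$. Part (a) now follows from Theorems 1 and 2.

For (b), necessity follows from Theorem 1(a) and $h\le d$. For sufficiency, take $B=\lceil e^{\sqrt n/2}\rceil$. Then $B\delta\to0$, $B\ge K^6$ for large $n$, and
$$\varepsilon Lh\ge\min\{dL/(2\sqrt n),\ d^2L/n\}\to\infty.\qquad∎$$
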